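# Nearly Cubic Lower Bounds for Dynamic Programs that Maximize the Energy Change Point Objective

Claude

*Autonomous unpublished manuscript*

### Abstract

One way to locate $k$ change points in a series of length $T$ is to maximize the sum of the energy statistics between adjacent segments. James and Matteson (2015) proposed this objective. They noted that dynamic programming maximizes it in $O(kT^3)$ operations, and turned to an incomplete statistic and to pruning in order to reduce the cost. We show that, for the complete statistic, no dynamic program does substantially better in the worst case. By a dynamic program we mean any fixed sequence of sums, maxima and nonnegative scalings applied to affine functions of the pairwise distances. For observations of dimension $T$, and $k$ between 3 and a constant fraction of $T$, every such program takes $\Omega(kT^3/\log^4T)$ maxima.

The exponent three survives in one dimension. For the energy index $\alpha=1$, every fixed $k\ge9$ and every $\eta>0$, there are infinitely many $T$ for which $T^{3-\eta}$ maxima are needed, even if the program is designed with knowledge of the ranks of the data. Both bounds are unconditional and also hold for linear programs. For algorithms of any kind, we show that an $O(T^\zeta)$ solution of the same univariate problem would find maximum weight $3r$-cliques in $p$-vertex graphs, with polynomially bounded weights, in time $p^{\zeta r+O(1)}$.

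## 1 Introduction

Exact procedures for multiple change point analysis return a segmentation that is optimal for a chosen goodness of fit measure. Usually this measure is a sum of terms that each depend on one segment, and dynamic programming then takes time quadratic in the length of the series (Jackson et al., 2005). Pruning often reduces this further (Rigaill, 2010; Killick et al., 2012).

James and Matteson (2015) use a measure whose terms each compare two adjacent segments. Let $Z_1,\dots,Z_T\in\mathbb R^d$ and $\alpha\in(0,2]$. For $a<b<c$ put $m=b-a$, $n=c-b$ and $N=m+n$, and define

$$
R(a,b,c)=\frac{mn}{N^2}\Bigg[\frac2{mn}\sum_{a<i\le b<j\le c}|Z_i-Z_j|^\alpha-\binom m2^{-1}\!\!\sum_{a<i<j\le b}|Z_i-Z_j|^\alpha-\binom n2^{-1}\!\!\sum_{b<i<j\le c}|Z_i-Z_j|^\alpha\Bigg].
$$

The bracket is the U-statistic form of the energy distance (Székely and Rizzo, 2005; Matteson and James, 2014). A segmentation $\tau$ is a sequence $0=\tau_0<\tau_1<\dots<\tau_{k+1}=T$ whose segments have length at least two. The goal is to compute

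$$
\widehat G(k)=\max_\tau\Phi_\tau,\qquad \Phi_\tau=\sum_{j=1}^kR(\tau_{j-1},\tau_j,\tau_{j+1}).
$$

A recursion that remembers the last two change points does so in $O(kT^3)$ operations. To avoid this cost, the e-cp3o procedure of James and Matteson replaces $R$ by an incomplete statistic and prunes the search. Zhang, James and Matteson (2017) later presented the search as an approximation.

It is natural to hope that a better exact recursion exists. The input consists of only $O(T^2)$ distances, and in one dimension these are determined by $T$ numbers. Rigaill (2010) gives a worst case example for one particular pruning method, but we know of no earlier lower bound for the present objective beyond the cost of reading the input.

We show that no substantially smaller recursion exists. In dimension $T$, the $O(kT^3)$ recursion is optimal among dynamic programs up to a factor $O(\log^4T)$, for $3\le k\le c_0T$ with $c_0$ a small constant (Theorem 3). In dimension one, with $\alpha=1$ and fixed $k\ge9$, its exponent is still optimal (Theorem 7). These are worst case results about the complete statistic $R$.

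Lower bounds for unrestricted algorithms are usually derived from hypotheses about shortest paths or weighted cliques, as in the work of Backurs and Tzamos (2017) on the Viterbi algorithm. Alman and Vassilevska Williams (2026) have refuted those hypotheses. Our two lower bounds do not use them, and we state our result for unrestricted algorithms as a reduction (Theorem 8).

The general tools come from earlier work. Our model extends the tropical circuits surveyed by Jukna (2015). The passage to nonnegative factorizations is that of Yannakakis (1991); see Hertrich and Loho (2024) for circuits. Lemma 1 adapts the argument of Chan et al. (2016), including its use of a lemma of Chang (2002), to the function studied by Fiorini et al. (2015). Bounds of this type also appear in Lee et al. (2015). The device that yields the factor $k$ is due to Kociumaka and Polak (2022), and the grouping of a clique into three blocks is due to Nešetřil and Poljak (1985).

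The main new work is the univariate construction. The energy objective is smooth on long segments and volatile on short ones, and either effect would hide an embedded problem. We build a real series on which both are controlled.

Section 2 defines dynamic programs and gives a condition under which they must be large. Section 3 verifies the condition for multivariate series, and Section 4 for univariate series. Section 5 lists what remains open.

## 2 Dynamic Programs

Let $\{\Phi_\tau\}$ be a finite family of linear functions on an open subset $U$ of a Euclidean space, and let $G=\max_\tau\Phi_\tau$. A *dynamic program* for $G$ on $U$ is a finite sequence of functions, the last of which equals $G$ on $U$. Each function in the sequence is one of the following:

- an affine function of the input;
- the sum of two earlier functions;
- a nonnegative multiple of an earlier function;
- the maximum of two earlier functions.

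Its *size* is the number of maxima. Thus the states may be chosen freely, and there is no charge for evaluating statistics.

A *linear program* for $G$ on $U$ is a representation $G(z)=\max\{\mathbf c(z)\cdot y:\mathbf Ay\le\mathbf b\}$, with $\mathbf c$ affine and $\mathbf A,\mathbf b$ fixed. Its size is the number of inequalities.

Fix $h\ge2$, and put $\delta_h=2^{-h-1}h^{-2}$. Let $V=[p_1]\times\dots\times[p_h]$ with $|V|\ge2$, where $[p]=\{1,\dots,p\}$. A *weight function* on $V$ is a sum $\omega(v)=\sum_{i<j}\omega_{ij}(v_i,v_j)$ with integer valued $\omega_{ij}$.

**Assumption 1.** *There are distinct indices $\tau(v)$, $v\in V$, with the following property. For every weight function with $|\omega_{ij}|\le3$, there exist $z\in U$, $G_0\in\mathbb R$ and $\epsilon>0$ such that every maximizer of $\Phi_\tau(z)$ has the form $\tau(v)$, and*

$$
|\Phi_{\tau(v)}(z)-G_0-\epsilon\,\omega(v)|\le\epsilon\,\delta_h\qquad\text{for all }v\in V .
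$$

For $x\in\{0,1\}^{p_1}\times\dots\times\{0,1\}^{p_h}$ write $x_v=(x_{1,v_1},\dots,x_{h,v_h})$. For $y\in\{0,1\}^h$ let $f(y)=(y_1+\dots+y_h-1)^2$. Below, $c_h$ denotes a positive constant that depends only on $h$.

**Lemma 1.** *Suppose that $M(x,v)=\sum_{l=1}^su_l(x)\lambda_l(v)$ with all factors nonnegative, and that $|M(x,v)-f(x_v)|\le2\delta_h$ for all $x$ and $v$. Then $s\ge c_h|V|/\log^h|V|$.*

*Proof.* Write $\delta=\delta_h$ and let $x$ be uniform. Discard zero terms and rescale so that $\mathbb Eu_l=1$. Since $M\le h^2$, we have $\sum_l\lambda_l(v)\le h^2$ and $\lambda_l(v)\max u_l\le h^2$. Call $l$ *heavy* if $\max u_l>sh^2/\delta$. For every $v$, the sum of $\lambda_l(v)$ over heavy $l$ is at most $\delta$.

Let $l$ not be heavy. For a set $S$ of coordinates put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat u_l(S)=\mathbb E[u_l\chi_S]$. For as long as possible, choose sets $S_1,\dots,S_t$ of size at most $h$ such that $|\hat u_l(S_j)|>\delta$ and each $S_j$ has a coordinate outside the earlier sets. Let $J_l$ be their union.

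The $\chi_{S_j}$ are independent fair signs. With $Y=\sum_j\operatorname{sign}(\hat u_l(S_j))\chi_{S_j}$, Jensen's inequality gives

$$
e^{\delta^2t}\le\mathbb E[u_le^{\delta Y}]\le(sh^2/\delta)\,e^{\delta^2t/2}.
$$

Hence $|J_l|\le K:=2h\delta^{-2}\log(sh^2/\delta)$.

Suppose that $sK^h<|V|$. Then there is a $v$ such that, for every $l$ that is not heavy, some coordinate $(i,v_i)$ lies outside $J_l$. Let a bar denote conditional expectation given $x_v=y$, and let $\mathbf e_i$ be the $i$th unit vector. Then $\bar u_l(y)=\sum_S\hat u_l(S)\chi_S(y)$, where $S$ runs over subsets of the $h$ coordinates selected by $v$.

If $(i,v_i)\notin J_l$, each of the $2^{h-1}$ coefficients that involve this coordinate is at most $\delta$ in absolute value. Therefore $\bar u_l(0)\le\bar u_l(\mathbf e_i)+2^h\delta$. For heavy $l$ we use $\bar u_l(0)\le2^h$. Since $f(0)=1$ and $f(\mathbf e_i)=0$,

$$
1-2\delta\le\bar M(0)\le\sum_i\bar M(\mathbf e_i)+2^h\delta(h^2+1)\le2h\delta+2^h\delta(h^2+1).
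$$

This is false for $\delta=\delta_h$. Thus $sK^h\ge|V|$, which implies the claim. ∎

**Lemma 2.** *Under Assumption 1, every dynamic or linear program for $G$ on $U$ has size at least $c_h|V|/\log^h|V|$.*

*Proof.* Fix $v$, and apply Assumption 1 to $\omega_{ij}(v_i',v_j')=\mathbf 1\{v'_i=v_i,\ v'_j=v_j\}$. At the resulting point $z^v$ the only maximizer is $\tau(v)$, so $G=\Phi_{\tau(v)}$ near $z^v$. Consequently, an affine function that is at most $G$ on $U$ and equals $G$ at $z^v$ must be $\Phi_{\tau(v)}$.

Take a dynamic program of size $s$. Here $s\ge1$, because $G$ is not affine. Freeze the program by replacing each maximum with an argument that attains it at $z^v$. Consider the $2s$ nonnegative functions obtained by subtracting from a maximum one of its two arguments. By induction along the program, each function exceeds its frozen version by a combination of these $2s$ functions, with nonnegative coefficients that depend only on $v$. The frozen output is affine and equals $G$ at $z^v$, so it is $\Phi_{\tau(v)}$. Hence

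$$
G(z)-\Phi_{\tau(v)}(z)=\sum_{l\le2s}u_l(z)\lambda_l(v),\qquad u_l,\lambda_l\ge0. \tag{1}
$$

For a linear program, let $y_v$ be optimal at $z^v$, so that $\mathbf c(z)\cdot y_v=\Phi_{\tau(v)}(z)$. By duality, the left side of (1) is the inner product of an optimal dual vector at $z$ with $\mathbf b-\mathbf Ay_v$. So (1) holds in this case too.

Finally, $-f(y)=-1+\sum_iy_i-2\sum_{i<j}y_iy_j$. For each $x$, the map $v\mapsto-f(x_v)$ is therefore a weight function with $|\omega_{ij}|\le3$. Let $z,G_0,\epsilon$ be supplied by Assumption 1 for this function. Then $G(z)\le G_0+\epsilon\delta_h$. By (1),

$$
M(x,v)=\big(G_0+\epsilon\delta_h-\Phi_{\tau(v)}(z)\big)/\epsilon
$$

satisfies the hypotheses of Lemma 1 with $2s+1$ terms. ∎

## 3 Dynamic Programs and Energy Statistics

### 3.1 The Energy Statistic

For $t-s\ge2$ define

$$
C(s,t)=\frac1{t-s-1}\sum_{s<i<j\le t}|Z_i-Z_j|^\alpha,\qquad \phi(N)=\frac{2(N-1)}{N^2}.
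$$

The sum between two segments is the sum over their union minus the two sums within them. Substituting this into the definition of $R$ gives

$$
R(a,b,c)=\phi(N)\,[\,C(a,c)-C(a,b)-C(b,c)\,]. \tag{2}
$$

Each $\Phi_\tau$ is linear in the array $|Z_i-Z_j|^\alpha$. Adding a constant to all entries of the array adds a multiple of $t-s$ to $C(s,t)$, and so leaves $R$ unchanged.

The recursion $F_{j+1}(b,c)=\max_a\{F_j(a,b)+R(a,b,c)\}$ is a dynamic program of size $O(kT^3)$. When $k\le2$ there are only $O(T^2)$ segmentations, so a cubic lower bound requires $k\ge3$.

### 3.2 Multivariate Series

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in(0,2]$ and $3\le k\le c_0T$. Every dynamic or linear program that computes $\widehat G(k)$ from the array $|Z_i-Z_j|^\alpha$, for all series of length $T$ in $\mathbb R^T$, has size at least $c_0kT^3/\log^4T$.*

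*Proof.* The regular simplex has a positive definite Gram matrix relative to one of its vertices. Hence some open neighborhood $U$ of the all ones array consists of arrays that arise from series in $\mathbb R^T$.

The map from arrays to functions $C$ is linear and triangular, with nonzero diagonal, so every function $C$ comes from some real array. Scaling that array down and adding one places it in $U$, and multiplies all $\Phi_\tau$ by the same positive constant. We may therefore choose $C$ freely.

Let $\beta$ be a small absolute constant and suppose that $k\le\beta T$. Put $K=k-3$. Let $I_0$ be the set of even integers in $[0,K]$. Let $I_1,I_2,I_3$ be the sets of integers within $\beta T$ of $T/4$, $T/2$ and $3T/4$. Set $V=I_0\times I_1\times I_2\times I_3$, so that $|V|=\Omega(kT^3)$. Call the following intervals *allowed*:

- $(2i,2i+2]$ and $(T-2i-2,T-2i]$, for $0\le i<K$;
- $(2i,a]$, $(a,b]$, $(b,c]$ and $(c,T-2(K-i)]$, for $(i,a,b,c)\in V$.

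A partition of $(0,T]$ into allowed intervals has some number $i$ of short intervals on the left, then four long ones, then $K-i'$ short ones on the right. It has $k+1$ parts exactly when $i=i'$. These segmentations are the $\tau(v)$, for $v=(i,a,b,c)\in V$.

Because $I_0$ contains only even numbers, the union of two consecutive allowed intervals is never allowed. Put $C^0(s,t)=0$ on allowed intervals and $C^0(s,t)=1/\phi(t-s)$ on all others. By (2), each term of $\Phi_\tau$ is at most one, with equality exactly when both of its segments are allowed. Thus the maximizers for $C^0$ are precisely the $\tau(v)$, and they all have value $k$.

We attach one interval to each of the six pairs of entries of $v$. The table gives the coefficient of $C$ on that interval in $\Phi_{\tau(v)}$, up to a factor $1+O(\beta)$.

| Pair | Interval | Coefficient |
|---|---|---|
| $i,a$ | $(2i,a]$ | $-(4+8\cdot\mathbf 1\{i>0\})/T$ |
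| $i,b$ | $(2i,b]$ | $4/T$ |
| $i,c$ | $(c,T-2(K-i)]$ | $-(4+8\cdot\mathbf 1\{i<K\})/T$ |
| $a,b$ | $(a,b]$ | $-8/T$ |
| $a,c$ | $(a,c]$ | $4/T$ |
| $b,c$ | $(b,c]$ | $-8/T$ |

Again by parity, no other interval of these six types occurs in $\Phi_{\tau(v)}$. Given $\omega$, define $C^1$ on each such interval as the weight of its pair divided by the listed coefficient, and put $C^1=0$ elsewhere.

For $C=C^0+\epsilon C^1$ with $\epsilon$ small, every maximizer is some $\tau(v)$, and $\Phi_{\tau(v)}=k+\epsilon(\omega(v)+O(\beta))$. Assumption 1 holds with $h=4$ once $\beta$ is small enough, and Lemma 2 applies. ∎

## 4 Univariate Series

From now on $d=1$ and $\alpha=1$. A *gap* of a series is the difference between two consecutive distinct values. Each gap has a *layer*, which is the binary series recording the side of the gap on which each observation lies. The distance between two observations is the sum of the gaps that separate them. So $R$ and $C$ are the sums of their values on the layers, weighted by the gaps.

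For a binary series with proportions $F$ and $F'$ of ones in the two segments, direct substitution gives

$$
R=\frac{2mn}{N^2}\left[(F-F')^2-\frac{F(1-F)}{m-1}-\frac{F'(1-F')}{n-1}\right]. \tag{3}
$$

### 4.1 The Construction

Fix integers $k\ge9$, $r\ge13$ and $A\ge1$, and let the integer $p$ tend to infinity. Implied constants depend only on $k,r,A$. Put

$$
q=p^r,\quad\rho=4p^3,\quad W=\rho q,\quad L=\rho^5W+1,\quad T=(k+1)L,\quad\mu=\rho^4/L .
$$

Then $L$ is odd, and

$$
W=o(L),\qquad L=o(W^2),\qquad\mu W=o(1),\qquad\mu L\to\infty,\qquad T=O(p^{r+18}).
$$

The *candidates* for the $j$th change point are the times $t_j(u)=jL+\rho u$. Here $0\le u<q$ if $3\le j\le7$, and $u=0$ otherwise. If every change point is at one of its candidates, then every segment has odd length.

The series has three parts. Four outliers fix the outer change points. Between them, values near zero alternate with values near one, which penalizes short segments. Small perturbations of the even times then pull the change points onto candidates, and perturbations of the odd times determine which candidates win.

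#### The Ends

Put $Z_1=Z_L=L^5$ and $Z_{kL+1}=Z_T=-L^5$. All other observations outside $(L,kL]$ are zero.

#### Even Times

At even times in $(L,kL]$, the observation is $-\mu$ if the time is *marked* and zero otherwise.

For $3\le j\le k-2$, let $\operatorname{dist}_j(t)$ be the distance from $t$ to the candidates for $j$. Zone $j$ is the interval that starts just after $jL-W$ and ends $W$ after the last such candidate. An even time $t$ in zone $j$ is marked if $\operatorname{dist}_j(t)-\operatorname{dist}_j(t-1)=(-1)^{j+1}$. Outside the zones, the multiples of four are marked.

Let $e(t)$ be the number of marks in $(L,t]$, minus $(t-L)/4$. A zone consists of runs of even length on which $\operatorname{dist}_j$ is monotone. Exactly a quarter of its times are marked, so $|e|\le3/4$ outside the zones.

On each run, $(-1)^je$ moves with average slope $\pm1/4$ in the direction opposite to $\operatorname{dist}_j$. It therefore has the same value $y_j^*=W/4+O(1)$ at all candidates for $j$. These candidates have the parity of $j$. Checking the two parities shows that, within the zone, $(-1)^je(t)$ lies between $y_j^*-\operatorname{dist}_j(t)/4-1/2$ and $y_j^*-\operatorname{dist}_j(t)/4$. Hence

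$$
-2\le(-1)^je(t)\le y_j^*-\tfrac15\min\{\operatorname{dist}_j(t),W\}\qquad\text{for }|t-jL|\le L/2 . \tag{4}
$$

#### Odd Times

A *track* is an integer array $E_j(u)$, for $1\le j\le k$ and $0\le u<q$, with $|E_j(u)|\le2q$ and $|E_j(u+1)-E_j(u)|\le7$. Take tracks $E^1,\dots,E^M$ with $M\le\rho/28$, and positive numbers $g_1,\dots,g_M$ with sum $\sigma=o(\mu)$. They will be chosen in Section 4.3. Put $x_l=1+g_1+\dots+g_l$, with $x_0=1$.

For $1\le j<k$, divide $(jL,(j+1)L]$ into cells of length $\rho$, followed by one leftover time. Extend each track to the cell boundaries as follows. It equals $E_j(u)$ at $jL+\rho u$ for $u<q$. It then moves by one unit per cell until it reaches $E_{j+1}(0)$, and stays there.

In every cell, reserve 14 odd times for each track. If track $l$ changes by $\Delta$ over the cell, give $7+\Delta$ of its times the value $x_l$ and the other $7-\Delta$ the value $x_{l-1}$. All remaining odd times in $(L,kL]$ have value one.

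The layer $\mathbf 1\{Z_t\ge x_l\}$ has gap $g_l$. Put $\pi_l=(14(M-l)+7)/\rho$, which is affine in $l$. On an interval $(t_i(u),t_j(u')]$ of length $\ell$, the number of ones in this layer is

$$
\pi_l\,(\ell-(j-i))+E^l_j(u')-E^l_i(u). \tag{5}
$$

#### The Layers

On $(L,kL]$, the layer $\mathbf 1\{Z_t\ge1\}$ alternates and has gap one. On an interval of length $\ell$ it has

$$
C=\frac{\lfloor\ell^2/4\rfloor}{\ell-1}=\frac{\ell+1}4+\frac{\mathbf 1\{\ell\text{ even}\}}{4(\ell-1)} .
$$

By (2), this layer satisfies

$$
R\le\psi(N):=-\frac1{2N}+\frac1{N^2},\qquad\text{with equality if }m\text{ and }n\text{ are odd}. \tag{6}
$$

We call the layer of marks and the $M$ track layers *minor*. Their gaps sum to $O(\mu)$. Each has a density $\pi$, equal to $1/4$ or $\pi_l$, such that its discrepancy $e(t)=\#\{\text{ones in }(L,t]\}-\pi(t-L)$ is $O(W)$. In (3) we then have

$$
F-F'=\frac{e(b)-e(a)}m-\frac{e(c)-e(b)}n . \tag{7}
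$$

### 4.2 Change Point Locations

**Lemma 4.** *For large $p$, every maximizer of $\Phi_\tau$ places each change point at one of its candidates.*

*Proof.* Let $\tau$ be a maximizer, and let $\tau^0=(L,2L,\dots,kL)$.

*Step 1: the outer change points.* Consider the top layer, which has ones at times $1$ and $L$ only. With $X$ and $Y$ ones in the two segments, the bracket in (3) equals

$$
\frac{X(X-1)}{m(m-1)}+\frac{Y(Y-1)}{n(n-1)}-\frac{2XY}{mn}.
$$

If $\tau_1<L$, no term of this layer is positive. Otherwise only the first term is nonzero, and it equals

$$
\frac1{m(m-1)}\left(1-\frac{(m-n)^2}{(m+n)^2}\right),\qquad m=\tau_1\ge L,\quad n=\tau_2-\tau_1 .
$$

This is largest at $m=n=L$, and any other choice loses $\Omega(L^{-4})$. The bottom layer is symmetric. Both have gaps of order $L^5$, while all other layers together contribute $O(1)$.

Comparison with $\tau^0$ shows that $\tau_j=jL$ for $j\in\{1,2,k-1,k\}$. The first and last terms of $\Phi_\tau$ are now fixed, and we omit them. The other terms involve only $(L,kL]$. Write $N_j=\tau_{j+1}-\tau_{j-1}$, and note that

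$$
\sum_{j=2}^{k-1}N_j=2(k-2)L. \tag{8}
$$

*Step 2: approximate locations.* By (3), (7) and $(F-F')^2\le|F-F'|$, a minor layer has $|R|=O(W/N)$. Since $\mu W=o(1)$, (6) shows that the $j$th term of $\Phi_\tau$ is at most $\psi(N_j)+o(1)/N_j$. As $N_j\ge4$, this is at most $-1/(8N_j)$.

The sum of the terms at $\tau^0$ is $-(1+o(1))(k-2)/(4L)$. It follows first that every $N_j$ is $\Omega(L)$, and then that

$$
\sum_jN_j^{-1}\le(1+o(1))\frac{k-2}{2L}.
$$

By (8) and the strict convexity of $1/x$, every $N_j$ is $(2+o(1))L$. Hence $\tau_j=jL+o(L)$ for all $j$.

*Step 3: exact locations.* Move each change point to a nearest candidate, and call the result $\tau^*$. Let $\Delta=\max_j|\tau_j-\tau_j^*|=o(L)$. Suppose that $\Delta>0$, and put

$$
\Xi=W\min\{\Delta,W\}/L^2 .
$$

We show that $\tau^*$ is strictly better than $\tau$.

For a minor layer, substitute (7) into the square in (3), and pass from $\tau$ to $\tau^*$ in two stages. First update everything except the values $e(\tau_j)$ inside the square. Lengths change by $O(\Delta)$ and proportions by $O(\Delta/L)$. The score therefore changes by

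$$
O(\Delta W^2/L^3+\Delta/L^2)=o(\Xi),
$$

where we used $W=o(L)$, $\Delta=o(L)$ and $L=o(W^2)$. Then update the values $e(\tau_j)$. Each changes by $O(\min\{\Delta,W\})$, so the score changes by $O(\Xi)$. In total, the track layers lose $O(\sigma\Xi)$.

For the layer of marks, the second stage is a gain. Put $y_j=(-1)^je(\tau_j)$ and $y_j^*=(-1)^je(\tau^*_j)$. The square in the $j$th term is $\Lambda_j(y)^2$, where

$$
\Lambda_j(y)=\frac{y_{j-1}+y_j}m+\frac{y_j+y_{j+1}}n .
$$

Each of these terms involves an index between $3$ and $k-2$, so (4) gives $\Lambda_j(y^*+y)=\Omega(W/L)$. It also gives $\Lambda_j(y^*-y)\ge0$ for all $j$, and $\Lambda_j(y^*-y)=\Omega(\min\{\Delta,W\}/L)$ for some $j$. Factoring the differences of squares shows that this layer gains $\Omega(\mu\Xi)$.

By (6), the alternating layer scores at most $\Psi(\tau)=\sum_j\psi(N_j)$, with equality at $\tau^*$. As a function of $\tau_3,\dots,\tau_{k-2}$, $\Psi$ is concave in the region considered, with second derivatives $O(L^{-3})$. Its gradient vanishes at $\tau^0$, which is within $W$ of $\tau^*$. So $\Psi(\tau)-\Psi(\tau^*)$ is at most $O(\Delta W/L^3)$, by the tangent plane at $\tau^*$. It is also at most $\Psi(\tau^0)-\Psi(\tau^*)=O(W^2/L^3)$. This layer thus loses $O(\Xi/L)$.

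Since $\sigma+1/L=o(\mu)$, the net gain is positive, a contradiction. ∎

### 4.3 Choosing the Tracks

A *product* is a quadruple $(i,j,f,f')$ with $1\le i<j\le k$, where $f$ and $f'$ map $\{0,\dots,q-1\}$ into $[-q,q]$ and have increments at most three in absolute value. The next lemma lets us prescribe a combination of products by adjusting the gaps alone. Put $w=\rho^3/L$.

**Lemma 5.** *Let $(i_\nu,j_\nu,f_\nu,f'_\nu)$, $1\le\nu\le J=O(p^2)$, be products, and let $\lambda=O(\log p)$ be a positive integer. There are tracks with the following property. For any coefficients $|c_\nu|\le w/2$, there are gaps $g_l$ with sum $\sigma=3Jw/2=o(\mu)$ for which the minor layers contribute*

$$
\kappa(\ell+1)+d_j-d_i+\frac{\gamma_{ij}+\Pi_{ij}(u,u')}{\ell-1}+O(2^{-\lambda}) \tag{9}
$$

*to $C(t_i(u),t_j(u'))$, for all $i<j$. Here $\ell=t_j(u')-t_i(u)$ and*

$$
\Pi_{ij}(u,u')=\sum_{\nu:\,(i_\nu,j_\nu)=(i,j)}c_\nu f_\nu(u)f_\nu'(u').
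$$

*The numbers $\kappa=O(\mu)$, $\gamma_{ij}=O(\mu W^2)$ and $d_j$ do not depend on $u$, $u'$ or the $c_\nu$. Each $g_l$ is a fixed positive multiple of $w+c_\nu$ or of $w-c_\nu$, for some $\nu$.*

*Proof.* We first construct real arrays and then round them to tracks.

*Real arrays.* For each $\nu$, define three pairs $(X^+,X^-)$ of arrays $X_j(u)$. All rows not mentioned are zero.

1. Row $i_\nu$ of $X^\pm$ is $f_\nu$, and row $j_\nu$ is $\pm f'_\nu$.
2. Row $i_\nu$ of both arrays is $(2q^2-f_\nu^2)^{1/2}$.
3. Row $j_\nu$ of both arrays is $(2q^2-f_\nu'^2)^{1/2}$.

All entries are at most $\sqrt2q$ in absolute value, and all increments are at most three. Give $X^\pm$ the weight $(w\pm c_\nu)/4$. Expanding the squares shows that the weighted sum of $(X_j(u')-X_i(u))^2$ over these six arrays is

$$
wq^2\,|\{i,j\}\cap\{i_\nu,j_\nu\}|-c_\nu f_\nu(u)f'_\nu(u')\,\mathbf 1\{(i,j)=(i_\nu,j_\nu)\}. \tag{10}
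$$

*Rounding.* Round each entry $X$ down to a multiple $\tilde X$ of $2^{-\lambda}$, and let $y$ be the fractional part of $\tilde X$. Put

$$
E=\lfloor X\rfloor+\xi+s\xi' .
$$

Here $\xi$ and $\xi'$ are Bernoulli variables with means $y$ and $1-y(1-y)$, $s$ is a fair sign, and the three are independent. Then $E$ has mean $\tilde X$ and variance one, and $|E-X|\le2$.

Any Bernoulli variable whose mean is a multiple of $2^{-2\lambda}$ can be defined on the space with atoms of masses $2^{-1},2^{-2},\dots,2^{-2\lambda},2^{-2\lambda}$. For each row, take two copies of this space and one fair sign, shared by all entries of the row. Take different rows to be independent.

The resulting probability space has $O(\log^{2k}p)$ atoms. At each atom, the rounded array is a track. For $i\ne j$,

$$
\mathbb E\,(E_j(u')-E_i(u))^2=(X_j(u')-X_i(u))^2+2+O(q2^{-\lambda}). \tag{11}
$$

*Ordering the tracks.* For each pair $(X^+,X^-)$ and each atom, of mass $\vartheta$ say, list 32 consecutive tracks in eight groups of four. The groups carry Prouhet's signs

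$$
+\,-\,-\,+\,-\,+\,+\,- .
$$

A group with sign $\pm$ consists of $E,-E,-E,E$, where $E$ is the rounding of $X^\pm$ at this atom. Each of these four tracks receives the gap $(w\pm c_\nu)\vartheta/64$. Thus $M=O(p^2\log^{2k}p)\le\rho/28$, and the gaps belonging to $X^\pm$ sum to its weight.

A polynomial in $l$ of degree at most two has the same sum over the four positive groups as over the four negative groups. Its sum weighted by the $g_l$ is therefore independent of the $c_\nu$.

*The contribution to $C$.* Write the count (5) as $a_l+b_l$, where $a_l=\pi_l(\ell-(j-i))$ and $b_l=E^l_j(u')-E^l_i(u)$. The value of $(\ell-1)C$ on layer $l$ is

$$
(a_l+b_l)(\ell-a_l-b_l)=a_l(\ell-a_l)+b_l(\ell-2a_l)-b_l^2 .
$$

The middle term cancels within each group of four, because $a_l$ is affine in $l$. By (10) and (11), the weighted sum of the last term is $\Pi_{ij}$, plus a constant of size $O(\sigma q^2)$ that is independent of the $c_\nu$, plus $O(\sigma q2^{-\lambda})$.

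For the first term, use the following identity, valid for $a=\pi\ell+D$:

$$
\frac{a(\ell-a)}{\ell-1}=\pi(1-\pi)(\ell+1)+(1-2\pi)D+\frac{\pi(1-\pi)+(1-2\pi)D-D^2}{\ell-1}.
$$

For track layers, $\pi=\pi_l$ and $D=-\pi_l(j-i)$, so all coefficients have degree at most two in $l$. The identity also applies to the layer of marks, with $\pi=1/4$ and $D=e(jL)-e(iL)=O(W)$, because $e$ is constant on the candidates for each change point. Summing over the layers gives (9). ∎

### 4.4 Encoding Cliques

Let $V=[p]^{3r}$. Identify $\{0,\dots,q-1\}$ with $[p]^r$, so that an element of $V$ is a triple of candidate indices. For $v=(u_4,u_5,u_6)$, let $\tau(v)$ be the segmentation with $\tau_j=t_j(u_j)$, where $u_3=u_4$, $u_7=u_6$, and all other $u_j$ are zero. The repeated indices will be used to cancel unwanted terms.

**Proposition 6.** *Let $p$ be large. To every weight function on $V$ with $|\omega_{ij}|\le p^A$ we can assign a real series $Z^\omega$ of length $T$ such that the following hold.*

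*(a) All the $Z^\omega$ have the same ranks and ties. Their gaps differ from those of the series $Z^0$, assigned to $\omega=0$, by relative amounts less than $p^{-A}$.*

*(b) Every maximizer for $Z^\omega$ is some $\tau(v)$. Uniformly in $v$ and $\omega$,*

$$
\Phi_{\tau(v)}=G_\omega+\epsilon\,(\theta_v\,\omega(v)+o(1)),
$$

*where $\epsilon>0$, $\theta_v=1+o(1)$, and $G_\omega$ does not depend on $v$.*

*(c) A positive multiple of $Z^\omega$ has integer entries of size $T^{O(1)}$, and can be computed in time $T\log^{O(1)}T$.*

*Proof.* Put $\epsilon=L^{-3}p^{-2A-1}$ and $\lambda=\lceil\log_2(1/\epsilon)\rceil$. We apply Lemma 5 to the union of two lists of products, neither of which depends on $\omega$. By Lemma 4, only segmentations at candidates need to be considered.

*The first list makes all these segmentations tie.* It contains the products $\big(i,j,\,q(u/q)^a,\,q(u'/q)^{a'}\big)$, for $j-i\in\{1,2\}$ and nonnegative integers with $a+a'\le3$. Put

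$$
x=\ell-(j-i)L=\rho(u'-u).
$$

The list can represent any cubic polynomial in $x/W$. If the polynomial has coefficients $O(W^2/L)$, then $c_\nu=O(\rho^2/L)=o(w)$, as Lemma 5 requires.

For $j=i+1$, take $\Pi_{ij}=\gamma_{ij}x/(L-1)$. The fraction in (9) then equals the constant $\gamma_{ij}/(L-1)$. By (2), (6) and (9), the $j$th term of $\Phi_\tau$, for $2\le j\le k-1$, is

$$
\psi(N_j)+\psi_j(N_j)+2\Pi_{j-1,j+1}/N_j^2+O(2^{-\lambda}/L).
$$

Here

$$
\psi_j(N)=\frac{2\,[\gamma_{j-1,j+1}-\beta_j(N-1)]}{N^2},\qquad
\beta_j=\kappa+\frac{\gamma_{j-1,j}+\gamma_{j,j+1}}{L-1}=O(\mu W^2/L).
$$

With $N=2L+x$, take

$$
\Pi_{j-1,j+1}=\frac{N^2}2\big[\psi(2L)+\psi'(2L)x-\psi(N)\big]+\frac{N^2}2\big[\psi_j(2L)-\psi_j(N)\big].
$$

The first summand is a cubic polynomial in $x$ with a double zero at the origin. Its coefficients of $x^2$ and $x^3$ are $O(1/L)$ and $O(1/L^2)$. The second summand equals $\tfrac12\psi_j(2L)(4Lx+x^2)+\beta_jx$, where $\psi_j(2L)=O(\mu W^2/L^2)$.

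Since $\mu W=o(1)$, all the polynomials we have chosen have coefficients $O(W^2/L)$ in the variable $x/W$. The choice is not circular, because $\kappa$ and the $\gamma_{ij}$ do not depend on the $c_\nu$.

The $j$th term is now a constant plus $\psi'(2L)(N_j-2L)+o(\epsilon)$. By (8), the sum of these terms is constant up to $o(\epsilon)$.

*The second list encodes $\omega$.* Distribute the terms of $\omega$ in a fixed way so that

$$
\omega(u_4,u_5,u_6)=B_1(u_4,u_5)+B_2(u_5,u_6)+B_3(u_4,u_6).
$$

Put $K=9r^2p^A$, so that $|B_1|,|B_2|\le K/2$. Let $H$ be the Hamming distance on $[p]^r$. Define

$$
D_{35}=D_{45}=-B_1,\qquad D_{56}=D_{57}=-B_2,\qquad D_{46}=B_3,\qquad D_{34}=D_{67}=KH,
$$

and let all other $D_{ij}$ be zero. Each $D_{ij}(u,u')$ is a combination of $O(p^2)$ fixed functions $\chi(u)\chi'(u')$, where $\chi$ and $\chi'$ take values in $\{0,1\}$. The coefficients are $O(p^A)$.

We add $\epsilon L(\ell-1)D_{ij}$ to $\Pi_{ij}$. This is possible because

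$$
(\ell-1)\chi\chi'=((j-i)L-1)\,\chi\chi'+W\chi\cdot(u'\chi'/q)-W(u\chi/q)\cdot\chi'
$$

is a combination of three products. These products form the second list. Their coefficients are $O(\epsilon L^2p^A)=o(wp^{-A})$. Only these coefficients depend on $\omega$, which proves (a).

The effect is to add $\epsilon LD_{ij}$ to $C$. By (2), the $j$th term of $\Phi_\tau$ increases by $\epsilon L\phi(N_j)=\epsilon(1+o(1))$ times the quantity below. The other terms that vary with the candidates are unaffected.

| $j$ | $D_{j-1,j+1}-D_{j-1,j}-D_{j,j+1}$ |
|---|---|
| 3 | $-KH(u_3,u_4)$ |
| 4 | $B_1(u_4,u_5)-B_1(u_3,u_5)-KH(u_3,u_4)$ |
| 5 | $\omega(u_4,u_5,u_6)$ |
| 6 | $B_2(u_5,u_6)-B_2(u_5,u_7)-KH(u_6,u_7)$ |
| 7 | $-KH(u_6,u_7)$ |

Rows 3, 4, 6 and 7 are never positive, and they vanish when $u_3=u_4$ and $u_7=u_6$. If either equality fails, row 3 or row 7 is at most $-K$. The fifth term does not depend on $u_3$ or $u_7$, so restoring both equalities strictly improves the score. This proves (b), with $\theta_v=L\phi(N_5)$.

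Finally, $\lambda=O(\log T)$, so all gaps are rational numbers with a common denominator of size $T^{O(1)}$. The tracks have $O(Mq)=O(T)$ entries in total. Each entry requires $O(\log T)$ digits of a rational number or of its square root. This proves (c). ∎

### 4.5 Lower Bounds

On the set of series with given ranks and ties, every distance is a linear function of the gaps. We take the gaps as the input of a program.

**Theorem 7.** *Let $d=1$ and $\alpha=1$, and fix $k\ge9$, $\eta>0$ and $B>0$. For infinitely many $T$, there is a series $Z^0$ of length $T$ with the following property. Let $U$ consist of the series that have the same ranks and ties as $Z^0$, and whose gaps differ from those of $Z^0$ by relative amounts less than $T^{-B}$. Every dynamic or linear program that computes $\widehat G(k)$ on $U$ has size at least $T^{3-\eta}$.*

*Proof.* Choose $r\ge13$ with $3r/(r+18)>3-\eta$, and choose $A\ge B(r+19)$. For large $p$, all the series in Proposition 6 lie in $U$. Part (b) verifies Assumption 1 with $h=3r$. Lemma 2 gives the lower bound $\Omega(p^{3r}/\log^{3r}p)$, and $T=O(p^{r+18})$. ∎

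The program in Theorem 7 may be designed with full knowledge of $Z^0$. The theorem therefore covers recursions that first sort the data. It also covers recursions that discard states by pruning tests whose outcomes are constant on $U$.

Pruning tests that react to still smaller changes in the data fall outside the model. The next result applies to them, and to any other algorithm, on a word RAM with words of logarithmic length.

**Theorem 8.** *Let $d=1$ and $\alpha=1$, and fix $k\ge9$ and $\zeta\ge1$. Suppose that, for every fixed $B$, a maximizer of $\Phi_\tau$ can be found in time $O(T^\zeta)$ for all integer series bounded by $T^B$. Then, for every fixed $r\ge13$, a maximum weight $3r$-clique in a $p$-vertex graph with polynomially bounded integer edge weights can be found in time $p^{\zeta(r+18)}\log^{O(1)}p$.*

*Proof.* Let $\omega_{ij}(v_i,v_j)$ be the weight of the edge $v_iv_j$. If these vertices are equal or not adjacent, use a sufficiently large negative number of polynomial size. Subtract an integer threshold from $\omega_{12}$, and build $Z^\omega$ for a suitable constant $A$.

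The assumed algorithm returns some $\tau(v)$. By Proposition 6(b), we have $\omega(v)\ge1$ whenever any element of $V$ has weight at least one. So one call decides whether some clique exceeds the threshold, and finds such a clique if there is one. Binary search on the threshold takes $O(\log p)$ calls. ∎

The algorithm of Alman and Vassilevska Williams (2026) solves this clique problem with an exponent only slightly below $3r$. An exact quadratic time algorithm for the univariate energy objective would bring the exponent down to $2r+36$, apart from logarithmic factors.

All segments of $\tau(v)$ have length $(1+o(1))T/(k+1)$. Theorems 7 and 8 therefore remain true if any minimum segment length between $2$ and $T/(k+2)$ is imposed.

## 5 Conclusion

Among dynamic programs, the cubic cost of the complete energy objective cannot be avoided by choosing different states. In dimension $T$, the standard recursion is optimal in both $k$ and $T$ up to logarithmic factors, for $3\le k\le c_0T$. With $\alpha=1$ and any fixed $k\ge9$, its exponent is optimal for univariate data, even when the ranks are known. A polynomially faster exact method must branch on the numerical values of the data or use operations outside the model. In the univariate case it would also yield a corresponding algorithm for weighted cliques.

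The hard series are constructed for the purpose, and we make no claim about running times on typical data. In one dimension, we have not treated $3\le k\le8$ or $\alpha\ne1$, and we have not shown that the factor $k$ is needed. Whether the objective built from the incomplete statistic of James and Matteson can be maximized exactly in $O(kT^2)$ operations is also not settled by our results.

## References

Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Backurs, A. and Tzamos, C. (2017). Improving Viterbi is hard: Better runtimes imply faster clique algorithms. *ICML*. arXiv:1607.04229.

Chan, S. O., Lee, J. R., Raghavendra, P. and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63. arXiv:1309.0563.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113.

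Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62.

Hertrich, C. and Loho, G. (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.

Jackson, B., Scargle, J. D., et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters*, 12.

James, N. A. and Matteson, D. S. (2015). Change points via probabilistically pruned objectives. arXiv:1505.04302.

Jukna, S. (2015). Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57. arXiv:1406.3065.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association*, 107.

Kociumaka, T. and Polak, A. (2022). Bellman–Ford is optimal for shortest hop-bounded paths. arXiv:2211.07325.

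Lee, J. R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association*, 109.

Nešetřil, J. and Poljak, S. (1985). On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26.

Rigaill, G. (2010). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{max}$ change-points. arXiv:1004.0887.

Székely, G. J. and Rizzo, M. L. (2005). Hierarchical clustering via joint between-within distances: Extending Ward's minimum variance method. *Journal of Classification*, 22.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43.

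Zhang, W., James, N. A. and Matteson, D. S. (2017). Pruning and nonparametric multiple change point detection. arXiv:1709.06421.
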